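# Weighted Trees Are Universal for Gaussian Prefix-Sum Mechanisms, up to a Tight $\sqrt{\log\log n}$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise for differentially private (DP) training has been designed one participation model at a time. We show that for positively weighted prefix sums, one family of mechanisms is nearly optimal across these models. Every Gaussian matrix mechanism on $n$ steps can be converted, by a semidefinite program, into a weighted tree mechanism whose root-mean-squared error is at most $O(\sqrt{\log\log n})$ times larger. The tree's output is an exact post-processing of the original mechanism run in a higher dimension, and the conversion does not depend on how batches are formed.

For non-adaptive streams, the tree therefore inherits every dimension-independent DP guarantee of the original, with unchanged parameters, under every data-independent batching scheme, including shuffling. If users are batched independently (fixed schedules, Poisson sampling, balls-in-bins) and adjacency is zero-out, the inherited guarantee also holds for adaptive streams. One consequence is a polynomial-time $O(\sqrt{\log\log n})$-approximation to the optimal prefix-sum factorization for every finite-state participation schema. The factor is tight: on an explicit schedule, a general matrix beats all trees by $\Omega(\sqrt{\log\log n})$. The results are asymptotic, and our constants are large.

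## 1 Introduction

We study matrix factorization (MF) mechanisms for private training. Given a stream $x\in\mathbb R^{n\times d}$ of clipped gradient sums and a workload $A=BC$, the mechanism releases $B(Cx+z)$ for Gaussian $z$. The best $C$ depends on when each user contributes, and on what the adversary knows about those times.

In **cross-device federated learning** (FL), participation is restricted by a schema. Choquette-Choo et al. [1] introduced $b$-min-separation and showed that banded matrices make its sensitivity tractable. For a different schema, one must again find a tractable class of matrices and ask how much is lost by restricting to it.

In **centralized training**, participation is random and secret. The same paper proved that banded matrices are amplified by cyclic sampling. Later work treats other matrices and samplers [7–10], but obstacles remain. The standard reduction from adaptive to non-adaptive streams needs $C\ge0$ to be tight, and under Poisson sampling the likelihood ratio for a general $C$ has $2^n$ terms [8].

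The aim of [1] was one approach for both settings. We ask for the strongest form of that aim: *is there a tractable family that competes with every matrix, under every way of forming batches?* Up to a factor that we determine, tree aggregation with nonuniform noise is such a family.

**Theorem 1** (Informal version of Theorems 2–4). *For every Gaussian matrix mechanism for positively weighted prefix sums, there is a weighted tree with at most $O(\sqrt{\log\log n})$ times its error that inherits all of its dimension-independent DP guarantees. This holds for non-adaptive streams under every data-independent batching scheme. It holds for adaptive streams when users are batched independently and adjacency is zero-out. The order $\sqrt{\log\log n}$ cannot be improved.*

The tree is chosen before the batching scheme. For example, take a dense matrix with entries of both signs. It has one privacy curve under min-separation, a second under Poisson sampling and a third under balls-in-bins, and we may be unable to compute any of them. A single tree does at least as well on all three, at every $\epsilon$, against adaptive adversaries.

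**Contributions for cross-device FL.** For every schema, the best weighted tree is within $O(\sqrt{\log\log n})$ of the best factorization. For prefix sums and schemas enforced by a finite-state device, such a tree can be found in polynomial time (Proposition 5.1). We also give what is, to our knowledge, the first unbounded separation between MF and optimally weighted trees for prefix sums (Theorem 4).

**Contributions for centralized training.** Under every independent sampler, three relaxations together can reduce the error by at most $O(\sqrt{\log\log n})$: allowing dense matrices, allowing negative entries, and ignoring adaptivity (Theorem 3). For prefix-sum trees, the likelihood ratio under Poisson sampling is computable with $O(n^2)$ operations. Tree noise costs $O(d)$ amortized time per step, so the overhead that [1] leaves as an open direction can be removed from any matrix at this cost in error.

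**Related work.** Tree aggregation is due to [4, 5]. Kairouz et al. [6] applied it to training and computed its min-separation sensitivity by dynamic programming. Nonuniform noise on trees appears in [16, 17]. MF for training was developed in [3, 2, 1], and its computational cost was reduced in [14, 15].

The closest optimality results concern particular schemas. For single participation, the tree is within a constant factor of the best factorization [11]; see [12] for optimality in maximum error. For min-separation with $k=\lceil n/b\rceil$ participations, Kalinin et al. [13] proved that the optimal error is $\Theta(\sqrt k\log n+k)$. Amplification of the non-adaptive binary tree under shuffling was analyzed in [7]. We know of no earlier comparison that is uniform over schemas or samplers.

We use several known tools. The tree shape comes from weight bisection for search trees [18]. Nuclear-norm duality for Gaussian mechanisms appears in [19, 20]. Our treatment of adaptivity rests on a lemma of [7]. Lemma A.1 is a finite version of known estimates for weighted integration operators, related to orthogonal series [21] and to transfer-matrix bounds for canonical systems [22]; we prove it but do not claim it as new.

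## 2 Matrix Mechanisms, Participation, and Weighted Trees

Let $S$ be the $n\times n$ lower-triangular matrix of ones. A **weighted prefix-sum workload** is
$$A=\operatorname{diag}(\alpha)\,S\,\operatorname{diag}(\beta),\qquad \alpha,\beta\in(0,\infty)^n .$$
This covers prefix sums, running means, and SGD with weight decay and any positive learning-rate schedule.

We absorb the noise multiplier into the factorization, so $z$ has independent $\mathcal N(0,1)$ entries and the total squared error per coordinate is $\|B\|_F^2$. Write $X=C^\top C$. Replacing $B$ by the Cholesky factor of $BB^\top$, and $C$ by the matching encoder, preserves the output distribution and can only decrease $X$ in the positive semidefinite order $\preceq$. So we may assume that a given mechanism has square, invertible factors.

We write $\circ$ for the entrywise product and $\|\cdot\|_*$ for the nuclear norm. A *correlation matrix* is positive semidefinite with unit diagonal.

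**Batching and privacy.** User $u$ has data $D_u$ and a pattern $\pi^u\subseteq[n]$, which we identify with its indicator vector. The stream is
$$x_t=\sum_u\pi^u_t\,g_t(D_u),\qquad \|g_t(\cdot)\|_2\le1 .$$
It is *non-adaptive* if the functions $g_t$ are fixed in advance, and *adaptive* if $g_t$ may depend on outputs before step $t$. Zero-out adjacency replaces one $D_u$ by a symbol $\bot$ with $g_t(\bot)=0$.

A **batching scheme** is a joint distribution of the patterns that does not depend on the data. It is **independent** if different users have independent patterns. Fixed schedules, Poisson and cyclic Poisson sampling, balls-in-bins [8] and min-sep subsampling [9] are independent. Shuffling and fixed-size sampling are not.

A *standard guarantee* means $(\epsilon,\delta)$-DP, Rényi DP, zCDP or Gaussian DP. It holds *in dimension $d$* if it holds for all admissible $g_t$ with values in $\mathbb R^d$.

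**Sensitivity.** A schema $\Pi$ is a set of allowed patterns. Let $\operatorname{sens}_\Pi(C)$ be the supremum of $\|Cu\|_F$ over all dimensions and all $u$ whose rows have norm at most one and vanish outside some $\pi\in\Pi$. Following [1], set
$$\operatorname{RMSE}_\Pi(B,C)=\operatorname{sens}_\Pi(C)\,\|B\|_F/\sqrt n .$$

**Weighted trees.** Put $p_t=\alpha_t^2$. For an integer interval $I=(l,r]$, let $p(I)=\sum_{l<t<r}p_t$ be the weight of its *interior*, which excludes $r$.

Start from the root $(0,n+1]$, where $n+1$ is a dummy step. Split each node $I=(l,r]$ with $r-l\ge2$ at a weighted median $t$ of its interior. Its children $I_0=(l,t]$ and $I_1=(t,r]$ satisfy
$$p(I_0),\ p(I_1)\le p(I)/2. \tag{1}$$
Each $t\in[n]$ splits exactly one node $(l_t,r_t]$. Define
$$E_t=(l_t,t],\qquad q_t=\sum_{t\le i<r_t}p_i .$$

**Definition 1.** For $w\in(0,\infty)^n$, the **weighted tree mechanism** sets $\hat s_0=0$, computes
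$$\hat s_t=\hat s_{l_t}+\sum_{i\in E_t}\beta_ix_i+z_t/\sqrt{w_t},$$
and outputs $\alpha_t\hat s_t$ at step $t$.

This is a factorization $A=B_wC_w$ in which row $t$ of $C_w$ is $\sqrt{w_t}\,(\beta\circ\mathbf 1_{E_t})^\top$. Thus $C_w$ is nonnegative and lower triangular. Write $X_w=C_w^\top C_w$. The vector $z_t$ appears in $\hat s_i$ exactly when $t\le i<r_t$, so
$$\|B_w\|_F^2=\sum_tq_t/w_t. \tag{2}$$

**Efficient implementation.** Each $z_t$ enters the running noise once and leaves it at most once, for $O(nd)$ total time. For $A=S$ the tree is balanced, and at most $1+\log_2n$ noise vectors are live at any step.

## 3 A Dominating Tree for Every Matrix

It would be natural to seek a tree with $X_w\preceq X$. We ask for less, because a user may point its gradients in different directions on different steps. If those directions have Gram matrix $K$, the relevant quadratic form is $X\circ K$.

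Let
$$R=\lceil2\log_2(\log_2n+5)\rceil,\qquad \Gamma_n=1000\sqrt R=O(\sqrt{\log\log n}).$$

**Theorem 2.** *Let $A=BC$ be any real factorization of a weighted prefix-sum workload. There are weights $w$ and a correlation matrix $K$ such that*
$$X_w\preceq X\circ K\qquad\text{and}\qquad\|B_w\|_F\le\Gamma_n\|B\|_F .$$

The matrix $X_w$ is linear in $w$. So by (2), the best such tree and its certificate $K$ solve a convex problem that is representable as a semidefinite program of polynomial size.

**Problem 1.** Given $X$,
$$\underset{w>0,\ K\succeq0}{\text{minimize}}\quad\sum_tq_t/w_t\qquad\text{subject to}\quad X_w\preceq X\circ K,\quad\operatorname{diag}(K)=\mathbf 1 .$$

The proof is in Appendix A, and its idea is as follows. A dual solution assigns an energy to each node of the tree. When energies add from children to parent, the problem behaves like single participation, where trees lose only a constant. Correlation between the children can make the parent's energy up to twice their sum.

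We cut the tree into zones, starting a new zone whenever the accumulated excess doubles. Zones after the first $R$ are negligible. For each remaining zone, one block-diagonal $K$ makes the energies additive up to a constant. Averaging these $R$ matrices loses a factor $R$ in energy, and hence $\sqrt R$ in error.

Several trees together can match the error at every step, and hence also the maximum error.

**Corollary 3.1.** *In the setting of Theorem 2, there is a factorization $A=B'C'$, obtained by averaging at most $n+1$ weighted trees of possibly different shapes, such that $C'^\top C'\preceq X\circ K$ for a correlation matrix $K$ and*
$$\|B'_{[t,:]}\|_2\le\sqrt2\,\Gamma_n\|B_{[t,:]}\|_2\quad\text{for every }t .$$

## 4 Transferring Privacy and Amplification

The inequality $X_w\preceq X\circ K$ does not mention participation, yet it compares the two mechanisms under every batching scheme.

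**Theorem 3.** *Let $A=BC$ with $B$ invertible, and suppose $X_w\preceq X\circ K$ for a correlation matrix $K$. Then $\operatorname{sens}_\Pi(C_w)\le\operatorname{sens}_\Pi(C)$ for every schema $\Pi$. Moreover, the following hold for every batching scheme and every standard guarantee.*

*(a) Under any adjacency relation, if $(B,C)$ satisfies the guarantee for non-adaptive streams in dimension $nd$, then the tree satisfies it for non-adaptive streams in dimension $d$.*

*(b) Suppose the scheme is independent and adjacency is zero-out. If $(B,C)$ satisfies the guarantee for non-adaptive streams in dimension $n$, then the tree satisfies it for adaptive streams in every dimension.*

*The same conclusions hold for the mechanism of Corollary 3.1.*

To see why, choose unit vectors $h_1,\dots,h_n$ with Gram matrix $K$, and replace each gradient $g$ at step $t$ by $g\otimes h_t$. This preserves clipping and commutes with summing over any batch. The original mechanism's output on the lifted stream is enough to simulate the tree exactly. Appendix B gives the details.

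In particular, fix an independent sampler and a target $(\epsilon,\delta)$ under zero-out adjacency. Searching over the $n$ tree weights loses at most $\Gamma_n$ against every Gaussian matrix mechanism that meets the target in dimension $n$. The benchmark is the mechanism's true privacy, so no improved accountant can widen this gap.

## 5 Optimizing and Accounting for Trees

Call a schema *$Q$-state* if its patterns are the strings accepted by an automaton with $Q$ states that reads one participation bit per step. Call an independent sampler *$Q$-state* if a user's bits are emitted by a hidden Markov model with $Q$ states. Transitions may depend on the step. Min-separation has $Q=b$, adding a cap of $k$ participations gives $Q\le b(k+1)$, and Poisson sampling has $Q=1$.

**Proposition 5.1.** *Let $A=S$.*

1. *For a $Q$-state schema, $\operatorname{sens}_\Pi(C_w)$ can be computed exactly with $O(Q^3n^2)$ operations.*
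2. *If, in addition, every step occurs in some pattern, then in time $\operatorname{poly}(n,Q)$ one can find a tree whose $\operatorname{RMSE}_\Pi$ is at most $2\Gamma_n$ times the infimum over all factorizations.*
3. *For a $Q$-state sampler, the likelihood ratio of the tree's worst-case zero-out pair, $\mathbb E_\pi\mathcal N(C_w\pi,I)$ and $\mathcal N(0,I)$, can be evaluated with $O(Q^3n^2)$ operations.*

The algorithm (Appendix C) extends the dynamic program of [6]. Part 3 supplies the likelihood evaluation that Monte Carlo accounting [8] needs.

## 6 A Schema on Which Matrices Beat Trees

Call $C$ **unimodal** if each row is nonnegative and has intervals as its superlevel sets. We allow any number of rows. This class contains trees of every shape, arity and weighting, and all other collections of interval sums. It also contains every lower-triangular Toeplitz matrix with nonnegative nonincreasing coefficients, such as the square root of $S$ and its banded truncations.

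**Theorem 4.** *Let $n=2^L$ with $L\ge128$, and put $m_*=\lfloor\log_2L\rfloor$ and $k=2^{m_*}$. There is a schema $\Pi$, whose patterns partition $[n]$ into sets of size $k$, with the following properties.*

1. *Some factorization of $S$ has $\operatorname{RMSE}_\Pi\le7L\sqrt{k(m_*+1)}$.*
2. *Every factorization $S=BC$ with unimodal $C$ has $\operatorname{RMSE}_\Pi\ge cL\sqrt k\,m_*$, where $c>0$ is an absolute constant.*

The ratio is $\Omega(\sqrt{\log\log n})$. So the order of $\Gamma_n$ is optimal, even if the tree may depend on the schema and use any decoder.

The schedule replays blocks of batches at $m_*$ nested time scales. A user who repeats one gradient is visible at all these scales, and a tree pays for each of them. The better mechanism shares some noise between a block and its replay. This masks the repeated gradient, and any other choice of gradients must divide its energy among the scales. The proof is in Appendix D.

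## 7 Discussion and Limitations

For prefix sums, the largest advantage of general matrices over weighted trees, across all schemas, is $\Theta(\sqrt{\log\log n})$. Independent sampling does not enlarge it.

Our constant is far too large to guide a choice at $n\approx2000$. There, [1] measures an advantage of about $1.5\times$ for MF over unweighted trees, and factors of that size matter in practice. We have not evaluated Problem 1 numerically.

For dependent schemes such as shuffling, we transfer only non-adaptive guarantees, because our simulation reads the entire output. The adaptive case remains open. The mechanism being replaced must use additive Gaussian noise and be private in the dimensions stated in Theorem 3.

General workloads are not covered. SGD with constant learning rate and momentum $\theta$ has workload $MS$, where $\|M\|\,\|M^{-1}\|\le(1+\theta)/(1-\theta)$. Applying Theorem 2 to $S=(M^{-1}B)C$ handles it at that additional factor.

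## A Analysis for Section 3

Replacing $C$ by $C\operatorname{diag}(\beta)^{-1}$ reduces Theorem 2 to $\beta=\mathbf 1$, since diagonal congruence commutes with the entrywise product by $K$. So in A.1–A.3 we take $A=\operatorname{diag}(\sqrt p)\,S$.

### A.1 Staircase matrices

For $\mu\in[0,\infty)^n$, write $\mu(I)=\sum_{i\in I}\mu_i$ and
$$M_\mu[t,i]=\sqrt{p_t\mu_i}\;\mathbf 1[i\le t].$$
For a node $G\subseteq[n]$, let $M_G$ be the submatrix with rows in the interior of $G$ and columns in $G$.

**Lemma A.1.** *Summing over the nodes $I$ contained in $G$,*
$$\sum_{I\subseteq G}\sqrt{p(I)\mu(I)}\le32\|M_G\|_*+16\sqrt{p(G)\mu(G)} .$$

*Proof.* Put $f(I)=\sqrt{p(I)\mu(I)}$. Define $M'_G$ like $M_G$, with $\mathbf 1[i>t]$ in place of $\mathbf 1[i\le t]$. The matrix $M_G+M_G'$ has rank at most one and norm $f(G)$, so $\|M'_G\|_*\le\|M_G\|_*+f(G)$.

Fix $y>0$. For $I=(l,r]$ define
$$U_i=\begin{pmatrix}1&y\mu_i\\0&1\end{pmatrix},\qquad L_t=\begin{pmatrix}1&0\\yp_t&1\end{pmatrix},\qquad T_I=U_{l+1}L_{l+1}U_{l+2}\cdots L_{r-1}U_r,$$
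and let $D(I)=T_I[1,1]\,T_I[2,2]$. All these matrices are nonnegative and have determinant one. Also $T_I=T_{I_0}L_tT_{I_1}$ when $t$ splits $I$. Hence
$$D(I)=1+T_I[1,2]\,T_I[2,1]\ge1+y^2f(I)^2,\qquad D(I)\ge D(I_0)D(I_1). \tag{3}$$

Expanding the product gives
$$T_G[1,1]=\sum_{m\ge0}y^{2m}\sum_{i_1\le t_1<i_2\le\cdots<i_m\le t_m}\ \prod_{j=1}^m\mu_{i_j}p_{t_j}.$$
A square minor of the matrix $\mathbf 1[i\le t]$ equals one if its indices interlace in this way, and zero otherwise. By Cauchy–Binet, $T_G[1,1]=\det(I+y^2M_G^\top M_G)$. In the same way, $T_G[2,2]=\det(I+y^2M_G'^\top M'_G)$. Since $\int_0^\infty\ln(1+y^2s^2)\,y^{-2}dy=\pi s$ for $s\ge0$,
$$\int_0^\infty\ln D(G)\,\frac{dy}{y^2}=\pi\big(\|M_G\|_*+\|M_G'\|_*\big). \tag{4}$$

Link each internal node to a child with the larger value of $f$. This partitions the subtree of $G$ into downward paths. Let $f_1,f_2,\dots$ be the values of $f$ at their tops. By (1), $f$ shrinks by a factor of at least $\sqrt2$ from parent to child, so
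$$\sum_{I\subseteq G}f(I)\le(1-2^{-1/2})^{-1}\sum_jf_j .$$

On each path with $f_j\ge1/y$, select the last node with $f\ge1/y$. Both children of a selected node have $f<1/y$, so the selected nodes are disjoint. Then (3) gives
$$\ln D(G)\ge\ln2\cdot\#\{j:f_j\ge1/y\}.$$
Integrating against $y^{-2}dy$ and using (4) yields $\ln2\sum_jf_j\le\pi(2\|M_G\|_*+f(G))$. Finally, $\pi/((1-2^{-1/2})\ln2)<16$. ∎

### A.2 The dual inequality

For $V\succeq0$, write $V(I)=\mathbf 1_I^\top V\mathbf 1_I$ and
$$F(V)=\sum_{t=1}^n\sqrt{q_tV(E_t)} .$$

**Proposition A.2.** *Let $V\succeq0$. Suppose that $\|AU\|_*\le\gamma$ whenever $UU^\top=V\circ K$ for a correlation matrix $K$. Then $F(V)\le\Gamma_n\gamma$.*

*Proof.* Let $0=t_0<t_1<\dots<t_h=n$, where $t_j$ splits the node $(t_{j-1},n+1]$. The nodes $G_j=(t_{j-1},t_j]$ partition $[n]$. Let $\mathcal F$ be the forest of all nodes contained in some $G_j$.

**Step 1: energies.** For $I\in\mathcal F$, let $e(I)$ be the maximum of $\sum_JV(J)$ over partitions of $I$ into nodes $J$. Put $a(I)=\sqrt{p(I)e(I)}$. For an internal node, $e(I)=\max\{V(I),\,e(I_0)+e(I_1)\}$. Positive semidefiniteness gives $V(I)\le2V(I_0)+2V(I_1)$, so
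$$e(I_0)+e(I_1)\le e(I)\le2\big(e(I_0)+e(I_1)\big). \tag{5}$$

Let $W_j=\sum_{t>t_{j-1}}p_t$ and $\tau=\sum_{j=1}^h\sqrt{W_je(G_j)}$. Note that $\sum_ja(G_j)\le\tau$. The terms of $F$ with $t\in\{t_1,\dots,t_h\}$ sum to at most $\tau$. Every other $t$ splits a node $I\in\mathcal F$, with $q_t\le p(I)$ and $V(E_t)\le e(I)$. Therefore
$$F(V)\le\tau+\sum_{I\in\mathcal F}a(I). \tag{6}$$

**Step 2: decorrelating a partition.** Let $\mathcal P$ be a partition of $[n]$ into nodes of $\mathcal F$, which we call cells. Divide each cell $J$ into subcells attaining $e(J)$. Let $K_{\mathcal P}[i,i']$ be one if $i$ and $i'$ share a subcell, and zero otherwise. This is a correlation matrix.

Choose $U_{\mathcal P}$ with $U_{\mathcal P}U_{\mathcal P}^\top=V\circ K_{\mathcal P}$, and let $u_I$ be the sum of its rows indexed by $I$. Rows in different cells are orthogonal, and $\|u_J\|^2=e(J)$ for each cell $J$. Any node $I$ inside a cell either lies in a subcell or is a union of subcells, so $\|u_I\|^2\le e(I)$.

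For such a node $I=(l,r]$, we claim that
$$\eta(I):=\Big(\sum_{l<t<r}p_t\|u_{(l,t]}\|^2\Big)^{1/2}\le4a(I). \tag{7}$$
This is trivial for leaves. If $s$ splits $I$, then $u_{(l,t]}=u_{I_0}+u_{(s,t]}$ for $t\ge s$. The triangle inequality, induction, (1) and (5) give
$$\eta(I)\le\sqrt{\eta(I_0)^2+\eta(I_1)^2}+a(I)\le(4/\sqrt2+1)\,a(I)\le4a(I).$$

Let $Q_{\mathcal P}$ have columns $u_J/\|u_J\|$ for $J\in\mathcal P$, with a zero column when $u_J=0$. Its operator norm is at most one. Put $N_{\mathcal P}=AU_{\mathcal P}Q_{\mathcal P}$. In the column of $N_{\mathcal P}$ indexed by $J=(l,r]$:

- the entries with $t\le l$ are zero;
- the entries with $t\ge r$ equal $\sqrt{p_te(J)}$;
- the interior entries, with $l<t<r$, have Euclidean norm at most $4a(J)$, by (7).

For any partitions $\mathcal P_1,\dots,\mathcal P_m$, apply the hypothesis to $U=m^{-1/2}[U_{\mathcal P_1}\cdots U_{\mathcal P_m}]$, whose $K$ is the average of the $K_{\mathcal P_i}$. Multiplying $AU$ by the block-diagonal matrix of the $Q_{\mathcal P_i}$ gives
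$$m^{-1/2}\big\|[N_{\mathcal P_1}\cdots N_{\mathcal P_m}]\big\|_*\le\gamma. \tag{8}$$

**Step 3: the roots.** Let $O_j=\{t_j,\dots,t_{j+1}\}$ for $j<h$, and $O_h=\{n\}$. By (1), the steps $t\ge t_j$ have weight at least $W_j/2$, and those after $O_j$ have weight at most $W_j/4$. So $O_j$ has weight at least $W_j/4$.

Let column $j$ of a matrix $Y$ be the unit vector proportional to $(\sqrt{p_t}\,\mathbf 1[t\in O_j])_t$. Each step lies in at most two sets $O_j$, so $\|Y\|\le\sqrt2$. For $\mathcal P=\{G_1,\dots,G_h\}$, Step 2 gives
$$\tau/2\le\operatorname{tr}(Y^\top N_{\mathcal P})\le\sqrt2\,\gamma,\qquad\text{so}\qquad\tau\le3\gamma. \tag{9}$$

**Step 4: only $R$ doublings matter.** Define a gain $\kappa$ on $\mathcal F$ by $\kappa(G_j)=1$ and
$$\kappa(I_0)=\kappa(I_1)=\kappa(I)\,\frac{e(I)}{e(I_0)+e(I_1)},$$
reading $0/0$ as one. By (5), the gain grows by a factor in $[1,2]$ from parent to child. The quantity $\nu(I)=\kappa(I)e(I)$ is additive: $\nu(I)=\nu(I_0)+\nu(I_1)$. For disjoint nodes $I\subseteq G_j$, Cauchy–Schwarz therefore gives
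$$\sum_I\sqrt{\kappa(I)}\,a(I)=\sum_I\sqrt{p(I)\nu(I)}\le\Big(e(G_j)\sum_Ip(I)\Big)^{1/2}\le a(G_j). \tag{10}$$

There are at most $n$ nodes at depth $\ell$ below $G_j$, each with $p(I)\le2^{-\ell}p(G_j)$. For these nodes the sum in (10) is at most $\min\{1,\sqrt{n2^{-\ell}}\}\,a(G_j)$. Summing over $\ell$ and $j$,
$$\sum_{I\in\mathcal F}\sqrt{\kappa(I)}\,a(I)\le(\log_2n+5)\,\tau .$$
By the choice of $R$,
$$\sum_{I:\,\kappa(I)\ge2^R}a(I)\le\tau. \tag{11}$$

**Step 5: one measure for all other nodes.** For $m=1,\dots,R$, let $\mathcal P_m$ consist of the maximal nodes of $\mathcal F$ that are leaves or have $\kappa\ge2^m$. This is a partition of $[n]$, and each cell has $\kappa<2^{m+1}$. Leaves have $a=0$, so (10) gives
$$\sum_{J\in\mathcal P_m}a(J)\le2^{-m/2}\tau. \tag{12}$$

Define $\mu$ by placing mass $e(J)/R$ at the right endpoint of $J$, for each $m$ and each $J\in\mathcal P_m$. By (5), $\mu(G_j)\le e(G_j)$.

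Suppose $2^{m-1}\le\kappa(I)<2^m$ with $m\le R$. Then $I$ is a union of cells of $\mathcal P_m$, and
$$\mu(I)\ge\frac1R\sum_{J\in\mathcal P_m,\,J\subseteq I}\frac{\nu(J)}{2^{m+1}}=\frac{\nu(I)}{2^{m+1}R}\ge\frac{e(I)}{4R}. \tag{13}$$

Take $R^{-1/2}[N_{\mathcal P_1}\cdots N_{\mathcal P_R}]$ and set the interior entries of each column to zero. The resulting matrix $N$ satisfies $NN^\top=M_\mu M_\mu^\top$. The nuclear norm of the deleted part is at most the sum of its column norms. Using (8), (9), (12) and $R\ge5$,
$$\|M_\mu\|_*\le\gamma+\frac{4\tau}{\sqrt R}\sum_{m\ge1}2^{-m/2}\le14\gamma .$$

The submatrices $M_{G_j}$ use disjoint rows and disjoint columns, so $\sum_j\|M_{G_j}\|_*\le\|M_\mu\|_*$. Now (13) and Lemma A.1 give
$$\sum_{I:\,\kappa(I)<2^R}a(I)\le2\sqrt R\,(32\cdot14\gamma+16\tau)\le992\sqrt R\,\gamma .$$
Together with (6), (9) and (11), this yields $F(V)\le6\gamma+992\sqrt R\,\gamma\le\Gamma_n\gamma$. ∎

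### A.3 Proof of Theorem 2

For $V\succeq0$, let $\phi(V)=\max_K\langle X\circ K,V\rangle$, with the maximum over correlation matrices. Let $\mathcal V=\{V\succeq0:\phi(V)\le1\}$. This set is convex and contains a positive multiple of the identity. It is compact, because $\phi(V)\ge\sum_tX_{tt}V_{tt}$ and $X\succ0$.

If $V\in\mathcal V$ and $UU^\top=V\circ K$, then
$$\|AU\|_*\le\|B\|_F\|CU\|_F=\|B\|_F\,\langle X\circ K,V\rangle^{1/2}\le\|B\|_F .$$
Let $V^*$ maximize $F$ on $\mathcal V$, with value $F^*$. Proposition A.2 gives $F^*\le\Gamma_n\|B\|_F$.

Every $V^*(E_t)$ is positive. Otherwise, a step of size $s$ toward a multiple of the identity in $\mathcal V$ would gain order $\sqrt s$ and lose only $O(s)$. Set
$$w_t=\frac1{F^*}\sqrt{\frac{q_t}{V^*(E_t)}} .$$
By (2), $\|B_w\|_F=F^*$. First-order optimality of $V^*$ says that
$$\langle X_w,V\rangle=\sum_tw_tV(E_t)\le\sum_tw_tV^*(E_t)=1\qquad\text{for all }V\in\mathcal V .$$
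By homogeneity, $\langle X_w,V\rangle\le\phi(V)$ for all $V\succeq0$. Thus
$$\min_{V\succeq0,\ \operatorname{tr}V=1}\ \max_K\ \langle X\circ K-X_w,V\rangle\ge0 .$$
Both sets are compact and convex, and the objective is affine in each argument. The minimax theorem gives a single $K$ with $X\circ K-X_w\succeq0$. ∎

### A.4 Proof of Corollary 3.1

Consider all trees, of any shape, that satisfy $X_w\preceq X\circ K$ for some $K$. To each associate the vector $v$ with $v_t=\|(B_w)_{[t,:]}\|^2/\|B_{[t,:]}\|^2$. For a strictly positive probability vector $y$, multiply row $t$ of $A$ and $B$ by $\sqrt{y_t}/\|B_{[t,:]}\|$. Theorem 2 then supplies a tree with $\langle y,v\rangle\le\Gamma_n^2$.

The convex hull of these vectors meets $(-\infty,2\Gamma_n^2)^n$. If it did not, separation would give a probability vector $y$ with $\langle y,v\rangle\ge2\Gamma_n^2$ for every $v$. The vector $\frac34y+\frac1{4n}\mathbf 1$ would then contradict the previous paragraph.

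By Carathéodory's theorem, a point of the intersection combines at most $n+1$ trees $(B_j,C_j)$ with weights $\theta_j$. Stack the matrices $\sqrt{\theta_j}C_j$ to form $C'$, and concatenate the matrices $\sqrt{\theta_j}B_j$ to form $B'$. Then $B'C'=A$, the row bounds hold, and $C'^\top C'\preceq X\circ\sum_j\theta_jK_j$. ∎

## B Analysis for Section 4

We use the following published result.

**Lemma B.1** ([7, Lemma 4.5]; restated in [8, Lemma 3.3]). *Let $\pi$ be a random element of a finite set. For each value of $\pi$, let $c_\pi\in\mathbb R^{N\times d}$ and a fixed $c'_\pi\in\mathbb R^N$ satisfy $\|(c_\pi)_{[t,:]}\|_2\le c'_\pi(t)$ for all $t$. Row $t$ of $c_\pi$ may depend on the first $t-1$ rows of the output. Then, for standard Gaussian $z$, every hockey-stick divergence between $c_\pi+z$ and $z$ is at most the corresponding divergence between $\mathbb E_\pi\mathcal N(c'_\pi,I_N)$ and $\mathcal N(0,I_N)$.*

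Domination in all hockey-stick divergences is equivalent to domination of trade-off functions. It therefore transfers every standard guarantee, in both orders of the pair [23].

*Proof of Theorem 3.* Let $C'$ be $C_w$ or the encoder of Corollary 3.1. Write $K=HH^\top$, where $H\in\mathbb R^{n\times n}$ has unit rows $h_t$. For a stream $x$, let $\tilde x$ have rows $x_t\otimes h_t$.

Lifting preserves row norms, and
$$\|C'u\|_F^2\le\langle X\circ K,uu^\top\rangle=\|C\tilde u\|_F^2 .$$
This proves the claim about sensitivity.

**(a)** Define the linear map $\Lambda y=C\operatorname{diag}(y)H$ from $\mathbb R^n$ to $\mathbb R^{n\times n}$. Then $\Lambda^\top\Lambda=X\circ K\succeq C'^\top C'$. Hence $C'=\Psi\Lambda$ for the map $\Psi=C'\Lambda^\dagger$, which has operator norm at most one.

Since $B$ is invertible, the output of $(B,C)$ on $\tilde x$ determines $C\tilde x+z$. For each column $y$ of $x$, this contains a block $\Lambda y+Z$, where the blocks $Z$ are independent and standard Gaussian. With fresh standard Gaussian $z'$, compute
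$$\Psi(\Lambda y+Z)+(I-\Psi\Psi^\top)^{1/2}z'\ \sim\ \mathcal N(C'y,I).$$
So a fixed randomized map turns the output on $\tilde x$ into an exact sample of $C'x+z$.

For every dataset and every realization of the batches, $\tilde x$ is the stream generated by the functions $g_t\otimes h_t$. These are admissible non-adaptive functions in dimension $nd$. Standard guarantees are preserved by post-processing, which proves (a).

**(b)** Fix neighboring datasets, and let $\pi$ be the pattern of the differing user. Condition on the patterns of all other users. By independence, this does not change the law of $\pi$.

Reveal the rows of $C'x+z$ in order of the step at which they are computed. They determine the outputs released so far. The other users' contribution to each row is a function of earlier rows, and it is the same function for both datasets. Subtracting it is therefore a common invertible transformation of the transcript.

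What remains is $z$ for one dataset and $c_\pi+z$ for the other. Since $C'\ge0$, each row of $c_\pi$ has norm at most the corresponding entry of $C'\pi$. By Lemma B.1, the pair is dominated by
$$\mathbb E_\pi\mathcal N(C'\pi,I)\qquad\text{and}\qquad\mathcal N(0,I). \tag{14}$$
Joint convexity of hockey-stick divergences removes the conditioning.

The pair (14) is the law of $C'x+z$ on a non-adaptive instance in dimension one: the differing user contributes $1$, and all other records are $\bot$. By the simulation in (a), it is a post-processing of the outputs of $(B,C)$ on a non-adaptive neighboring pair in dimension $n$. It therefore satisfies the guarantee. ∎

## C Algorithms for Section 5

*Proof of Proposition 5.1.* Because $C_w\ge0$,
$$\operatorname{sens}_\Pi(C_w)^2=\max_{\pi\in\Pi}\sum_tw_t|\pi\cap E_t|^2 .$$
For a node $I$, consider the patterns on $I$ that have $c$ participations and take the automaton from state $s$ to state $s'$. Let $Z_I(s,s',c)$ be their largest contribution from the terms with $t$ interior to $I$, or $-\infty$ if there is no such pattern. Leaves are read from the transition table, and the dummy step keeps the state with $c=0$. If $t$ splits $I$, then
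$$Z_I(s,s'',c)=\max_{s',\,c_0}\big\{Z_{I_0}(s,s',c_0)+w_tc_0^2+Z_{I_1}(s',s'',c-c_0)\big\}.$$
At the root, maximize over counts and over initial and accepting states. The cost is $O(Q^3\sum_I|I_0||I_1|)=O(Q^3n^2)$. This proves part 1.

For part 2, minimize $\sum_tq_t/w_t$ subject to $\operatorname{sens}_\Pi(C_w)\le1$. The constraints are linear in $w$, and backtracking in the recursion finds a violated one. Feasibility forces $w_t\le1$, and $w\equiv n^{-3}$ is feasible, so the optimal weights are polynomially bounded above and below. The ellipsoid method finds a solution within a factor of four of the optimum in polynomial time. By Theorems 2 and 3, its RMSE is within $2\Gamma_n$ of that of every factorization.

For part 3, the likelihood ratio of (14) at a point $y$ is
$$\mathbb E_\pi\prod_t\psi_t(|\pi\cap E_t|),\qquad\psi_t(c)=\exp\big(\sqrt{w_t}\,c\,y_t-w_tc^2/2\big).$$
Run the same recursion with $(+,\times)$ in place of $(\max,+)$ and $\psi_t(c_0)$ in place of $w_tc_0^2$. Use transition probabilities at the leaves and the initial distribution at the root. ∎

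## D Analysis for Section 6

### D.1 The schema

Identify step $t$ with the bits of $t-1$, numbered $0,\dots,L-1$ from the least significant. Call the positions
$$s_m=L-\lceil L2^{-m/2}\rceil,\qquad m=1,\dots,m_*,$$
*special*. A pattern consists of all steps with given values of the non-special bits. There are $n/k$ patterns, and they partition $[n]$.

For $0\le j\le L$, let $\rho(j)=\#\{m:s_m<j\}$. A dyadic interval of length $2^j$ meets each pattern in either $0$ or $2^{\rho(j)}$ steps.

For $0\le m\le m_*$, let $J_m$ be the number of levels $j$ with $\rho(j)=m$. Since $L2^{-m/2}\ge\sqrt L>11$, the definition of $s_m$ gives
$$\tfrac15L2^{-m/2}\le J_m\le2L2^{-m/2}. \tag{15}$$
In particular, $s_{m_*}\le L-2$ and no two special positions are adjacent. Hence
$$|\rho(j)-\rho(j')|\le(|j-j'|+1)/2. \tag{16}$$

### D.2 Proof of Theorem 4, part 1

Fix a level $j$ and write $\rho=\rho(j)$. Its dyadic intervals are indexed by bits $j,\dots,L-1$. On vectors with this index set, let $P_m$ be the orthogonal projection that averages over bits $s_{\rho+1},\dots,s_m$, for $\rho\le m\le m_*$. Thus $P_\rho=I$. Set $P_{m_*+1}=0$.

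Release all level-$j$ interval sums with Gaussian noise of covariance
$$\Sigma_j=\sum_{m=\rho}^{m_*}2^{m/2}P_m,$$
independently across levels. The encoder $C$ stacks the level-$j$ summation maps, each multiplied by $\Sigma_j^{-1/2}$.

**Error.** Each diagonal entry of $\Sigma_j$ is $\sum_{m=\rho}^{m_*}2^{m/2}2^{-(m-\rho)}\le3.5\cdot2^{\rho/2}$. A prefix is a disjoint union of at most one dyadic interval per level. By (15), its estimate has variance at most $7L(m_*+1)$.

**Sensitivity.** A user's contribution is a function $u$ from $\{0,1\}^{m_*}$ to the unit ball. Let $\bar u_m$ be the function obtained by averaging $u$ over its first $m$ bits, and put $\bar u_{m_*+1}=0$. The differences $u_m=\bar u_m-\bar u_{m+1}$, for $0\le m\le m_*$, are orthogonal. So $\sum_m\|u_m\|_F^2=\|u\|_F^2\le k$.

Let $y$ collect the level-$j$ sums of $u$. Then $\|(P_m-P_{m+1})y\|_F^2=2^\rho\|u_m\|_F^2$. The range of $P_m-P_{m+1}$ is an eigenspace of $\Sigma_j$ with eigenvalue at least $2^{m/2}$. Summing over levels and using (15),
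$$\|Cu\|_F^2\le\sum_\rho J_\rho\sum_{m\ge\rho}2^{\rho-m/2}\|u_m\|_F^2\le2L\sum_m\|u_m\|_F^2\sum_{\rho\le m}2^{(\rho-m)/2}\le7Lk .$$
Multiplying the two bounds and taking a square root proves part 1. ∎

### D.3 Proof of Theorem 4, part 2

Write each row $c$ of $C$ as $\int_0^\infty\mathbf 1_{\{c>s\}}\,ds$. Let $\lambda_j(c)$ be the measure of the set of $s$ for which the interval $\{c>s\}$ has length in $[2^j,2^{j+1})$. For $0\le j,h\le L$, define
$$y_j=\frac{2^j}n\sum_c\lambda_j(c)^2,\qquad Y_h=\sum_j2^{-|h-j|/2}\sqrt{y_j}.$$

**Sensitivity.** The intervals counted by $\lambda_j(c)$ are nested, so they contain a common dyadic interval $I_{c,j}$ of length $2^{\max\{j-1,0\}}$. By nonnegativity,
$$\langle c,\pi\rangle^2\ge\sum_j\lambda_j(c)^2|\pi\cap I_{c,j}|^2 .$$
Also $\sum_{\pi\in\Pi}|\pi\cap I_{c,j}|^2\ge2^{j+\rho(j)}/4$. Averaging over the $n/k$ patterns gives
$$\operatorname{sens}_\Pi(C)^2\ge\frac k4\sum_j2^{\rho(j)}y_j .$$

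By (16),
$$2^{\rho(h)/2}Y_h\le2^{1/4}\sum_j2^{-|h-j|/4}\sqrt{2^{\rho(j)}y_j}.$$
Young's convolution inequality then gives an absolute constant $c_1>0$ with
$$\operatorname{sens}_\Pi(C)^2\ge c_1k\sum_h2^{\rho(h)}Y_h^2. \tag{17}$$

**Error.** Let $0\le h\le L-2$ and $\omega\in[\pi2^{-h-1},\pi2^{-h}]$, and put $v_\omega=(e^{\mathrm i\omega t})_{t\in[n]}$. The sum of $v_\omega$ over an interval $I$ has modulus at most $\min\{|I|,\pi/\omega\}$. Minkowski's inequality gives
$$\|Cv_\omega\|\le\sum_j\sqrt{ny_j2^{-j}}\;2^{\min\{j,h\}+1}=2\sqrt{n2^h}\,Y_h .$$
On the other hand,
$$|v_\omega^*Sv_\omega|=\Big|\sum_{t=1}^n\frac{1-e^{-\mathrm i\omega t}}{1-e^{-\mathrm i\omega}}\Big|\ge\frac{n-\pi/\omega}\omega\ge\frac{n2^h}{2\pi}.$$
Since $S=BC$, it follows that $\|B^\top v_\omega\|\ge\sqrt{n2^h}/(4\pi Y_h)$. By Parseval's identity,
$$\frac{\|B\|_F^2}n=\frac1{\pi n}\int_0^\pi\|B^\top v_\omega\|^2d\omega\ge\frac1{32\pi^2}\sum_{h=0}^{L-2}Y_h^{-2}. \tag{18}$$

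Multiply (17) and (18) and apply Cauchy–Schwarz. For an absolute constant $c_2>0$,
$$\operatorname{RMSE}_\Pi(B,C)\ge c_2\sqrt k\sum_{h=0}^{L-2}2^{\rho(h)/2}\ge c_2\sqrt k\sum_{m=0}^{m_*-1}J_m2^{m/2}\ge\frac{c_2}5L\sqrt k\,m_*,$$
where the last step uses (15). ∎
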